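# Oscillation-Free Continuous-Time Hopfield Nets Recognize Exactly P^PosSLP/poly in Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous-time symmetric Hopfield nets with the saturated-linear activation function can simulate polynomial space by means of a built-in clock that oscillates exponentially many times. The power that remains when such oscillations are excluded is determined here. Oscillation is measured by the number of *switches*, that is, passages of a unit into or out of saturation. It is proved that families of nets with rational parameters, polynomial bit size, polynomially many switches, and at most exponential running time recognize exactly $\mathrm{P}^{\mathrm{PosSLP}}/\mathrm{poly}$. This is the Boolean part of polynomial time in the Blum–Shub–Smale model of real computation. The whole class is attained with weights from a fixed finite set and at most two switches per unit. Predicting the answer of a net within these bounds is equivalent to PosSLP, the sign problem for arithmetic circuits. Such nets cannot simulate polynomial space unless PSPACE collapses to a level of the counting hierarchy.

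**Keywords**

continuous-time Hopfield net, analog computation, computational power, oscillation, Blum–Shub–Smale model, PosSLP

## 1 Introduction

This paper concerns what the continuous-time symmetric network of Hopfield (1984) can compute without imitating a clocked digital machine. Such a network descends a Lyapunov function towards an equilibrium (Cohen and Grossberg, 1983), and this relaxation is what the model was meant to exploit.

Šíma (2000) showed that polynomial-size nets with saturated-linear units recognize every language in PSPACE/poly within exponential time (see also Šíma and Orponen, 2003). His net contains a binary counter, and each pulse of the counter triggers one step of a discrete computation. He pointed out that this leaves the power of continuous time itself unexplained. He asked for complexity measures, reductions, and a notion of universality for computations in which such oscillations are forbidden. He also asked for upper bounds, whose absence is recorded again by Bournez and Campagnolo (2008).

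The first question is answered here, together with the second for the nets to which the first refers. A unit *switches* when it enters or leaves saturation. In a symmetric net the number of switches and the number of turning points of the excitations bound each other, up to factors polynomial in the number of units (lemma 1). A polynomial-size family of nets will therefore be called *oscillation-free* if its computations make polynomially many switches.

A discrete binary network with polynomially many state changes can be followed in polynomial time. In continuous time a net may drift for an exponentially long period between two switches. It will be proved that this freedom is worth exactly as much as *exact arithmetic at unit cost*:

> Oscillation-free families of saturated-linear Hopfield nets, with rational parameters of polynomial bit size and at most exponential running time, recognize precisely the languages in $\mathrm{P}^{\mathrm{PosSLP}}/\mathrm{poly}$.

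Here PosSLP is the problem of deciding whether a circuit of additions, subtractions, and multiplications evaluates to a positive integer. By a theorem of Allender et al. (2009), the class consists of the Boolean languages decidable in polynomial time by the real-number machines of Blum et al. (1989). Two independently conceived models of analog computation thus have the same power. The class includes, for example, the comparison of sums of square roots, which is not known to lie in NP.

The result supplies all three of the requested notions. For every Boolean function, the least value of "bit size + switches + logarithm of time" is polynomially related to arithmetic circuit size. The corresponding prediction problem is many-one equivalent to PosSLP. There are universal nets in which no unit switches more than twice. In addition, the oscillations in Šíma's theorem are shown to be necessary, for nets of polynomial bit size and exponential running time, unless the counting hierarchy collapses and equals PSPACE.

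In the lower bound a number $X$ is represented by a unit that fires once, at a time close to $\ln X$. Squaring is done by the escape of two units from a saddle point. The upper bound jumps from one switch to the next, computing exponentially many digits with polynomially many operations. Its main difficulty is that an approximate trajectory might switch far more often than the true one. This is prevented by a tolerance that grows faster than the errors can.

Several ingredients have predecessors. The use of saturation to stop a symmetric connection from acting backwards is taken from Šíma (2000). Arithmetic on firing times is familiar in directed spiking networks (Maass, 1996; Lagorce and Benosman, 2015), where Mostafa (2018) observed that exponentials of firing times combine linearly. Sign tests are removed by a scaled Newton iteration of the kind used by Byers and Xu (2008). The root finder combines Rolle's theorem, bisection on exponents, and Newton's method, following ideas of Renegar (1987), Ye (1994), Rojas and Ye (2005), and Sagraloff (2014). It relies on the fast evaluation of the exponential function by Brent (1976).

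Other complexity measures for continuous time include the convergence time of dissipative flows (Siegelmann and Fishman, 1998) and the length of solutions of polynomial differential equations, which characterizes P (Bournez et al., 2017). To my knowledge, no earlier work determines the power of Hopfield nets under a bound on their oscillations.

Section 2 fixes the definitions. The net for the lower bound is described in section 3 and verified in section 4. Section 5 proves the upper bound, and section 6 derives the characterization and its consequences. Section 7 lists open problems.

## 2 Preliminaries

A *Hopfield net* with $m$ units is given by a symmetric matrix $W$ of weights and a vector $\mathbf b$ of biases. From an initial state in $[0,1]^m$ it evolves by

$$\mathbf y'=-\mathbf y+\sigma(\boldsymbol\xi),\qquad \boldsymbol\xi=W\mathbf y+\mathbf b, \tag{2.1}$$

where $\sigma(\xi)=\min(1,\max(0,\xi))$ acts on each coordinate. The solution is unique and stays in $[0,1]^m$. The number $\xi_p$ is the *excitation* of unit $p$. The maximum norm is used throughout. Put

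$$L=1+\max_p\Big(|b_p|+\sum_{p'}|W_{pp'}|\Big).$$

Both the vector field and the excitations are $L$-Lipschitz functions of the state.

The function $\sigma$ is affine on each of the three *ranges* $(-\infty,0]$, $[0,1]$, $[1,\infty)$. In these ranges a unit is called *saturated at 0*, *linear*, and *saturated at 1*, respectively. The number of *switches* of $p$ on a time interval is the least number of points that divide the interval into closed pieces on each of which $\xi_p$ stays in one range. The number of switches of the net is the sum over its units.

A *mode* assigns a range to every unit. Replacing $\sigma$ by the corresponding affine functions gives the *linear system of the mode*,

$$\mathbf z'=(DW-I)\mathbf z+\mathbf c, \tag{2.2}$$

where the diagonal 0–1 matrix $D$ marks the linear units.

**Lemma 1** *The eigenvalues of $DW-I$ are real and lie in $[-L,L]$. If a net makes $S$ switches on $[0,T]$, then every affine function of its state has at most $m(S+1)$ intervals of monotonicity there. Conversely, if every excitation has at most $k$ such intervals, then $S\le 3km$.*

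**Proof:** With the linear units listed first, $DW$ is block triangular. Its diagonal blocks are a principal submatrix of $W$ and a zero matrix, so its spectrum is real. The norm of $DW-I$ is at most $L$.

Between switches, the derivative of an affine function of the state is annihilated by $\chi(d/dt)$, where $\chi$ is the characteristic polynomial of $DW-I$. By Rolle's theorem this derivative has at most $m-1$ zeros or vanishes identically. For the converse, a monotone excitation visits at most three ranges. ∎

An input $\mathbf x\in\{0,1\}^n$ is supplied as the initial state of $n$ input units. The other initial states are fixed. The net *computes* $f:\{0,1\}^n\to\{0,1\}$ *in time $T$ with $S$ switches*, where $T$ is a positive integer, if on every input it makes at most $S$ switches on $[0,T]$ and a designated output unit satisfies

$$|y_{\rm out}(T)-f(\mathbf x)|\le 1/3.$$

If the weights, biases, and fixed initial states are rational, the *bit size* $M\ge m$ is the length of their binary description.

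A *circuit* computes with integers. It has Boolean inputs, the constants 0 and 1, gates $+,-,\times$, and test gates, which return 1 on positive arguments and 0 otherwise. Its size counts all nodes. PosSLP asks whether a given circuit without inputs or tests has a positive value.

Circuits of polynomial size recognize exactly $\mathrm{P}^{\mathrm{PosSLP}}/\mathrm{poly}$. In one direction, the tests are resolved one after another by the oracle. In the other, Boolean gates are arithmetized, and an oracle query is evaluated by a universal circuit that selects operands and operations by multiplying them with bits. This second translation takes polynomial time.

A *real machine* (Blum et al., 1989) performs $+,-,\times,/$ and comparisons on real numbers, each in one step. Unless stated otherwise its only built-in constants are 0 and 1. Two published results will be used.

**Fact A** (Allender et al., 2009). *The Boolean languages decided by real machines in polynomial time form $\mathrm{P}^{\mathrm{PosSLP}}$. If finitely many arbitrary real constants are allowed, they form $\mathrm{P}^{\mathrm{PosSLP}}/\mathrm{poly}$. Moreover, PosSLP belongs to the counting hierarchy.*

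**Fact B** (Brent, 1976; Borwein and Borwein, 1984). *For $x\in[-1,1]$ a real machine can compute $e^x$ with error at most $2^{-2^q}$ in $q^{O(1)}$ steps.*

Fact B is the operation count of the arithmetic-geometric mean method, with square roots and inverse functions computed by Newton's iteration. All these iterations converge quadratically.

## 3 Constructing the Oscillation-Free Network

The lower bound is the following simulation of circuits.

**Theorem 1** *From a circuit of size $s$ computing $f:\{0,1\}^n\to\{0,1\}$, a Hopfield net with $O(s^4)$ units and a time $T=2^{O(s^2)}$ can be constructed in polynomial time so that:*

1. *all weights and biases are multiples of $1/6$ of absolute value at most 16, and all initial states are 0 or 1;*
2. *on every input, each unit makes at most two switches on $[0,\infty)$;*
3. *on every input $\mathbf x$, the output converges to $f(\mathbf x)$ and is within $1/3$ of it for all $t\ge T$.*

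**Proof:** Section 3.1 reduces the circuit to additions and squarings of positive numbers, followed by one comparison. Section 3.2 provides a subnetwork for each operation and assembles the net. Its behavior is verified in section 4.

### 3.1 The Arithmetic Program

A *positive program* consists of layers of numbers. The first layer holds $1$, $2$, and $2-x_1,\dots,2-x_n$. Each later layer is of one of two kinds. In an *addition layer* every entry is a sum of one to four entries of the preceding layer, with repetitions allowed. In a *squaring layer* every entry is the square of an entry of the preceding layer.

**Lemma 2** *A circuit of size $s$ computing $f$ can be converted in polynomial time into a positive program of depth and width $O(s^2)$ whose last layer has entries $A^+,A^-$ such that $A^+>A^-$ if $f(\mathbf x)=1$, and $A^+<A^-$ if $f(\mathbf x)=0$.*

**Proof:** The tests are removed first. Write $B_j=2^{2^j}$ and $\ell=2s+3$. The odd map

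$$z\mapsto \frac{z+1/z}{2B_{j-1}}$$

sends $[1/B_j,B_j]$ into $[1/B_{j-1},B_{j-1}]$. Apply these maps for $j=\ell,\dots,1$, and then apply $z\mapsto(z+1/z)/2$ another $\ell+1$ times. For positive $z$, each of the latter steps squares $(z-1)/(z+1)$, which starts with absolute value at most $1/3$. The composition $R$ therefore takes $O(s)$ operations and satisfies

$$|R(z)-\operatorname{sgn}z|\le 1/B_\ell\qquad\text{for }1/B_\ell\le|z|\le B_\ell. \tag{3.1}$$

Replace every test of a value $z$ by $(1+R(2z-1))/2$. The exact values in the circuit are integers bounded by $B_s$. By induction, the error after $j\le s$ gates is at most $(3B_s)^j/B_\ell\le1/4$. Indeed, an arithmetic gate multiplies the error bound by at most $3B_s$. At a test, the argument of $R$ has the correct sign and absolute value in $[1/2,2B_s+2]$, so inequality 3.1 applies.

If $z$ is the new output, the sign of $2z-1$ gives $f(\mathbf x)$. Keep numerators and denominators separately, and multiply those of $2z-1$ at the end. The result is a circuit of size $O(s^2)$, with gates $+,-,\times$ only, whose value is positive if $f(\mathbf x)=1$ and negative otherwise.

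Arrange this circuit in stages, so that stage $j$ holds $0$, $1$, the inputs, and the values of the first $j$ gates. Every entry can be written as $ab\pm cd$ with $a,b,c,d$ from the preceding stage. Represent an entry $a$ by positive integers $(a^+,a^-)$ whose difference is $a$ times a positive factor common to the stage. Initially $0,1,x_i$ are represented by $(1,1)$, $(2,1)$, $(2,2-x_i)$. Negation exchanges the two members. Products are obtained from

$$\big[(a^++b^+)^2+(a^-+b^-)^2\big]-\big[(a^++b^-)^2+(a^-+b^+)^2\big]=2(a^+-a^-)(b^+-b^-).$$

Thus each member of the pair for $ab\pm cd$ is a sum of four squares of sums of two entries. One stage takes three layers. ∎

### 3.2 The Subnetworks

A unit saturated at 1 has a state of the form $1-Xe^{-t}$, whatever the rest of the net does. The coefficient $X$ will serve as a register. Precisely, for $X\ge0$ put $t_X=\ln(2X)$, with $t_X=-\infty$ if $X=0$. Unit $p$ *carries* $X$ if, for all $t\ge0$,

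$$\begin{aligned}&y_p(t)\le\tfrac12&&\text{when }t<t_X,\\ &y_p(t)=1-Xe^{-t}\ \text{ and }\ \xi_p(t)\ge1&&\text{when }t\ge t_X.\end{aligned} \tag{3.2}$$

Four kinds of subnetworks are used. They are specified by the excitations of their units. Every connection displayed is also present, with the same weight, in the opposite direction.

A *source* is a single unit with bias 1. With initial state $x\in\{0,1\}$ it carries $1-x$. The input units are sources, and one further source carries the constant 1.

An *adder* attached to units $p_1,\dots,p_k$, where $1\le k\le4$, is a unit $a$ with initial state 0 and

$$\xi_a=2-4\sum_{i=1}^k(1-y_{p_i}). \tag{3.3}$$

The weights are added up if a unit is repeated. The adder fires when the sum of the incoming tails $X_ie^{-t}$ has decayed to a fixed level.

A *squarer* attached to $p$ consists of a reference unit $r$ with initial state 1 and an output unit $u$ with initial state 0, where

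$$\xi_r=\tfrac23y_r+\tfrac23y_u,\qquad \xi_u=\tfrac23y_r+\tfrac53y_u-\tfrac43(1-y_p). \tag{3.4}$$

The reference decays more slowly than the tail of $p$ and overtakes it near time $\frac32\ln X$. At that moment the pair is at distance about $X^{-1/2}$ from a saddle point. Leaving the saddle takes another $\frac12\ln X$, so $u$ fires near time $\ln X^2$.

A *comparator* attached to $p_1,p_2$ is a winner-take-all pair $c_1,c_2$ with initial states 0 and

$$\xi_{c_1}=y_{p_1}-\tfrac12+y_{c_1}-y_{c_2},\qquad \xi_{c_2}=y_{p_2}-\tfrac12+y_{c_2}-y_{c_1}. \tag{3.5}$$

The unit attached to the smaller number wins.

Let $d$ be the depth of the program from lemma 2. A squarer is accurate only for large arguments, so the inputs are first enlarged. An *amplifier* is an adder followed by a chain of $d+5$ squarers. One reference amplifier is attached twice to the constant source. For each $i$, another amplifier is attached to the constant source and to the $i$th input unit.

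The first layer of the program is realized by adders. The entry 1 reads the reference amplifier once, and the entry 2 reads it twice. The entry $2-x_i$ reads the reference amplifier and the $i$th amplifier. Every later entry is realized by an adder or a squarer, as the program prescribes. Finally, a comparator is attached to the units for $A^-$ and $A^+$. Its unit on the side of $A^-$ is the output.

This net has $O(s^4)$ units and satisfies condition 1 of the theorem.

## 4 Formal Verification

Section 4.1 shows that the subnetworks can be analyzed one at a time, although the connections are symmetric. Sections 4.2–4.4 solve their equations, and section 4.5 bounds the accumulated error and the running time.

### 4.1 Backward Influence

Suppose that new units are attached to a net by positive weights, each joining a new unit to an old unit that carries a number. Solve the equations of the new units, treating the old trajectory as a given input. Call the attachment *safe* if every new unit joined to a carrier of $X$ has state 0 before $t_X$.

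**Lemma 3** *A safe attachment changes neither the states of the old units nor the numbers they carry.*

**Proof:** The excitation of a carrier of $X$ is unchanged before $t_X$. Afterwards it is at least 1 and can only be increased by the new units. Its activation is therefore unchanged at all times. The old trajectory and the computed trajectory of the new units together solve the enlarged system, whose solution is unique. ∎

Every carrier below enters saturation at 1 for good no later than $t_X$. Its bound on switches thus also survives safe attachments. Sources make no switches.

### 4.2 Addition

**Lemma 4** *If $p_1,\dots,p_k$ carry numbers $X_i$ with sum $X\ge1$, then the adder is attached safely, makes two switches, and carries $(4\ln2)X$.*

**Proof:** If $t<t_{X_i}$ for some $i$, then $\xi_a\le0$ by equations 3.2 and 3.3. At all other times $\xi_a=2-4Xe^{-t}$. Hence $y_a=0$ until time $\ln(2X)$, which gives safety. The adder is linear from then until $\ln(4X)$ and saturated at 1 afterwards.

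While it is linear,

$$\frac{d}{dt}\big[(1-y_a)e^t\big]=e^t(1-\xi_a)=4X-e^t.$$

The bracket therefore grows from $2X$ to $4X\ln2$, and then it stays constant. The state is nondecreasing and equals $1-\ln2<1/2$ on entering saturation, so condition 3.2 holds. ∎

### 4.3 Squaring

**Lemma 5** *If $p$ carries $X\ge2$, then the squarer is attached safely, each of its units makes at most two switches, and $u$ carries*

$$\tfrac{15}{2}X^2e^{\theta(X)},\qquad 0\le\theta(X)\le(8X)^{-1/2}\le\tfrac14, \tag{4.1}$$

*where $\theta$ depends on $X$ only.*

**Proof:** As long as $y_u=0$, the reference is linear and $y_r=e^{-t/3}$. Before $t_X$ one has $\xi_u\le\frac23-\frac23=0$. After $t_X$,

$$\xi_u=\tfrac23\big(e^{-t/3}-2Xe^{-t}\big),$$

which is nonpositive until $t^\circ=\frac32\ln(2X)$. This proves safety.

Put $\delta=(2X)^{-1/2}\le1/2$ and use the local time $\tau=t-t^\circ$. While both units are linear,

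$$y_r'=-\tfrac13y_r+\tfrac23y_u,\qquad y_u'=\tfrac23y_r+\tfrac23y_u-\tfrac23\delta e^{-\tau},$$

with initial values $\delta$ and 0. Writing $E=e^{-2\tau/3}$, the solution is

$$y_r=\frac{\delta}{15}\big(e^\tau+24E-10e^{-\tau}\big),\qquad y_u=\frac{\delta}{15}\big(2e^\tau-12E+10e^{-\tau}\big). \tag{4.2}$$

Consequently,

$$\xi_u=\frac{4\delta}{15}(e^\tau-E),\qquad \xi_r=\frac{\xi_u}{2}+\frac{2\delta}{3}E,\qquad y_u=\frac{\xi_u}{2}-\frac{2\delta}{3}(E-e^{-\tau}). \tag{4.3}$$

The excitation $\xi_u$ increases from 0 and reaches 1 at a local time $\tau_1$. Until then $0<\xi_r\le5/6$ and $y_u\le1/2$, so formulas 4.2 are valid on $[0,\tau_1]$. With $E_1=e^{-2\tau_1/3}$,

$$e^{\tau_1}=\frac{15}{4\delta}+E_1\ge7.5,\qquad E_1<0.3.$$

At $\tau_1$ both derivatives are positive, since $y_u'=1-y_u$ and

$$y_r'=\frac{\delta}{15}\big(e^{\tau_1}-16E_1+10e^{-\tau_1}\big).$$

As long as both remain positive, both excitations increase by equation 3.4. For a unit with increasing excitation, $e^ty'=e^t(\sigma(\xi)-y)$ is nondecreasing, because its derivative is $e^t(\sigma\circ\xi)'$ almost everywhere. The derivatives thus remain positive forever. It follows that $u$ stays saturated at 1 and that $r$ makes at most one switch.

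The number carried by $u$ is the value of $(1-y_u)e^t$ at local time $\tau_1$. Since $e^{t^\circ}=\delta^{-3}$, it equals

$$\frac{15}{8\delta^4}\Big(1+\frac{4\delta}{3}(E_1-e^{-\tau_1})\Big)\Big(1+\frac{4\delta}{15}E_1\Big).$$

The first factor is $\frac{15}{2}X^2$. The logarithm of the product of the other two lies between 0 and $\frac85\delta E_1\le\delta/2$. ∎

### 4.4 Comparison

**Lemma 6** *Let $p_1,p_2$ carry $A,B$ with $1\le A<B$, and put $\gamma=1-A/B$. The comparator is attached safely and each of its units makes at most two switches. From some time*

$$t^*\le\ln(4B)+1+4\ln(11/\gamma)$$

*onwards, $c_1$ is saturated at 1 and $c_2$ is saturated at 0.*

**Proof:** Write $I_j=y_{p_j}-\frac12$ and $\Delta=y_{c_1}-y_{c_2}$. Both states are 0 until $t_A$. For $t>t_A$ one has $0<I_1<1/2$ and $I_2<I_1$, and

$$\Delta'=-\Delta+\sigma(I_1+\Delta)-\sigma(I_2-\Delta).$$

The right side is positive at $\Delta=0$, so $\Delta\ge0$. Thus $\xi_{c_2}\le I_2<1/2$, and $c_2$ has state 0 until $t_B$. This proves safety.

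Note that $\xi_{c_1}+\xi_{c_2}=I_1+I_2<1$. If $\xi_{c_1}\ge1$, it follows that $\xi_{c_2}<0$ and $\Delta'=1-\Delta\ge0$. Otherwise,

$$\Delta'=\min(I_1,\ \Delta+I_1-I_2)>0. \tag{4.4}$$

Hence $\xi_{c_1}=I_1+\Delta$ is strictly increasing after $t_A$. Let $t^*$ be the time at which it reaches 1. From then on both units are saturated as claimed.

The excitation of $c_2$ can be positive only between $t_B$ and $t^*$. There equation 4.4 gives

$$\xi_{c_2}'=\max\big(Be^{-t}-I_1,\ Ae^{-t}-\Delta\big),$$

which is decreasing. So $\xi_{c_2}$ is concave there, and it is positive on at most one interval. Each unit therefore makes at most two switches.

Between $\ln(4B)$ and $t^*$, equation 4.4 yields

$$\Delta'\ge\min\big(\tfrac14,\ \Delta+(B-A)e^{-t}\big).$$

After one unit of time this gives $\Delta\ge\gamma/11$, and it always gives $\Delta'\ge\Delta/4$. As $\Delta\le1$, the bound on $t^*$ follows. ∎

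### 4.5 Precision and Timing

Attach the subnetworks in the order of section 3.2. Every adder receives a sum of at least 1, and every squarer receives at least $4\ln2>2$. Lemmas 3–5 thus apply to everything before the comparator.

Put $k=d+5$ and $\varepsilon=\exp(-2^k/5)$. Let $H$ be the number carried at the end of the reference amplifier. If $x_i=0$, the $i$th amplifier starts from the same sum 2 and carries exactly $H$. If $x_i=1$, it starts from 1 and carries some $H'\ge1$.

The logarithm of the ratio between these two chains starts at $\ln2$. By equation 4.1, each squarer takes it from $\lambda$ to at least $2\lambda-\frac14$. Therefore

$$\ln(H/H')\ge2^k\big(\ln2-\tfrac14\big)\ge\tfrac25\,2^k,$$

and so $H'/H\le\varepsilon^2$ and $H\ge\varepsilon^{-2}$.

It follows by induction that the unit for an entry $a$ of layer $j$ carries

$$G_j\,a\,e^{\theta},\qquad 0\le\theta\le(2^j-1)\varepsilon, \tag{4.5}$$

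where $G_j\ge H$ is common to the layer. For the first layer take $G_1=(4\ln2)H$. An addition layer multiplies the common factor by $4\ln2$ and does not increase the error bound. A squaring layer changes the common factor to $\frac{15}{2}G_j^2$, doubles $\theta$, and adds at most $H^{-1/2}\le\varepsilon$ to it.

The entries $A^+,A^-$ are distinct positive integers not exceeding $4^{2^d}$. Their logarithms differ by at least $4^{-2^d}$, whereas $2^d\varepsilon\le\frac12\,4^{-2^d}$. The two numbers reaching the comparator are therefore in the same order as $A^+,A^-$, and their relative gap satisfies $\ln(1/\gamma)=O(2^d)$.

An adder or squarer whose arguments are at most $X$, where $X\ge2$, produces at most $10X^2$. All carried numbers thus have logarithms $O(2^{d+k})$. Lemma 6 now gives $t^*=2^{O(d)}$. After $t^*$ the output differs from $f(\mathbf x)$ by at most $e^{-(t-t^*)}$. Since $d=O(s^2)$, theorem 1 is proved. ∎

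## 5 Computational Power Upper Bound

In this section an arbitrary Hopfield net is simulated at a cost that depends polynomially on its switches and on the logarithm of its running time. No assumption is made about how the switches occur. They may be simultaneous, tangential, or arbitrarily close together.

**Theorem 2** *There is a real machine with the following property. It is given a positive integer $q$, a Hopfield net with real parameters satisfying $m\le q$ and $L\le2^q$, an initial state, and a time $T\le2^q$. If the net makes at most $q$ switches on $[0,T]$, the machine computes $\mathbf y(T)$ with error at most $2^{-2^q}$ in $q^{O(1)}$ steps.*

**Proof:** Below, "poly" stands for a fixed polynomial in $q$, not always the same one. A number $2^{-2^{\rm poly}}$ is called *tiny*. It can be produced by repeated squaring in poly steps. A product of poly factors, all bounded below by one tiny number, is bounded below by another.

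A function is *evaluable* on an interval if, for every tiny $\nu$, its value at any given point can be computed within $\nu$ in poly steps. By Fact B and the identity $e^x=(e^{x/2^j})^{2^j}$, the exponential is evaluable for $|x|\le2^{\rm poly}$.

Section 5.1 locates zeros of exponential polynomials. Section 5.2 uses this to follow one mode, and section 5.3 joins the modes together.

### 5.1 Locating Zeros

**Lemma 7** *Let $k\le{\rm poly}$, $1\le\Lambda\le2^{\rm poly}$, $0\le U\le2^{\rm poly}$, and let $\gamma,\delta$ be tiny. Suppose that $g_1$ is a constant with $|g_1|\ge\gamma$, and that*

$$g_j'(t)=e^{\mu_jt}g_{j-1}(t),\qquad \mu_j\in[-\Lambda,\Lambda],\quad j=2,\dots,k. \tag{5.1}$$

*If these real functions and their first derivatives are evaluable on $[0,U]$, then in poly steps one can compute a set $P\subseteq[0,U]$ of at most $k^2+2$ points, including 0 and $U$, such that every zero of $g_k$ in $[0,U]$ is within $\delta$ of $P$.*

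**Proof:** Two inequalities are established first. The first is an elementary bound of the type studied by Turán (1984). If $J,J'$ are adjacent intervals of the same length $h\le1/\Lambda$, then

$$\max_J|g_i|\le C_0\max_{J'}|g_i|,\qquad C_0=4^{k^2}. \tag{5.2}$$

Indeed, by equation 5.1, $g_i$ is annihilated by an operator $\prod_{l=1}^k(d/dt-\lambda_l)$ with real $|\lambda_l|\le k\Lambda$. Its values on a progression with step $\pm h/k$ therefore satisfy the recurrence with characteristic polynomial $\prod_l(Z-e^{\pm\lambda_lh/k})$. The absolute values of its coefficients sum to at most $(1+e)^k\le4^k$. Extending an interval of length at least $h$ by $h/k$ thus multiplies the maximum of $|g_i|$ by at most $4^k$. Doing this $k$ times gives inequality 5.2.

Second, if none of $g_1,\dots,g_{j-1}$ vanishes on $J$ or on its two adjacent intervals, then

$$\max_J|g_j''|\le\frac Ch\min_J|g_j'|,\qquad C=11C_0^2. \tag{5.3}$$

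For $i<j$, the function $|g_i|$ is monotone on the union of the three intervals. Applying inequality 5.2 to the neighbor on which it is smaller gives $\max_J|g_i|\le C_0\min_J|g_i|$. A factor $e^{\mu t}$ with $|\mu|\le\Lambda$ varies on $J$ by at most a factor $e$. For $j\ge3$ it follows that

$$\max_J|g_{j-1}'|\le eC_0\min_J|g_{j-1}'|\le\frac{eC_0}{h}\max_J|g_{j-1}|\le\frac{eC_0^2}{h}\min_J|g_{j-1}|.$$

For $j=2$ the left side is zero. Substitution into $g_j''=e^{\mu_jt}(\mu_jg_{j-1}+g_{j-1}')$ proves inequality 5.3.

*The recursion.* Choose a tiny $\kappa\le e^{-\Lambda U}$, and put

$$\alpha=\frac{\delta}{3k},\qquad \delta_j=3\alpha(j-1),\qquad \nu_j=\gamma(\alpha\kappa)^{j-1}.$$

Sets $\{0,U\}=P_1\subseteq\dots\subseteq P_k$ will be computed so that

$$|g_i(t)|\ge\nu_i\quad\text{whenever } i\le j,\ t\in[0,U],\ \operatorname{dist}(t,P_j)\ge\delta_j. \tag{5.4}$$

Then $P=P_k$ has the required approximation property.

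Suppose $P_{j-1}$ is known. Shorten a gap between consecutive points by $\delta_{j-1}$ at both ends, and call the result $[a,b]$. Only gaps with $b-a\ge6\alpha$ matter for condition 5.4. On $[a,b]$ one has $|g_j'|\ge\nu_j/\alpha$. Hence $|g_j(t)|\ge\nu_j$ at every $t\in[a+\alpha,b-\alpha]$ that is not within $\alpha$ of a zero. To obtain condition 5.4 it suffices to add a point within $\alpha$ of the zero in $[a+2\alpha,b-2\alpha]$, if there is one.

Evaluate $g_j$ at $a+\alpha$ and $b-\alpha$ with error at most $\nu_j/4$. Retain the gap if the computed values have opposite signs and absolute values at least $\nu_j/2$. Every gap that needs a new point is retained. Every retained gap contains a unique zero $z$ of $g_j$ in $[a,b]$, and $a+\alpha<z<b-\alpha$. By Rolle's theorem $g_j$ has at most $j-1$ zeros, which gives the bound on $|P|$.

*Approximating the zero.* To test a point of $[a,b]$, evaluate $g_j$ there with error at most $\nu_j/4$. If the computed absolute value is below $\nu_j/2$, the point is within $\alpha$ of $z$ and the search ends. Otherwise the sign is correct and tells on which side $z$ lies.

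Test the midpoint, and suppose by symmetry that $z$ is in the left half. By binary search on the integer $i$, find $r=\alpha2^i$ with $r\le z-a\le2r$. Points beyond the midpoint need no test. Since $i\le2^{\rm poly}$, and powers are computed by squaring, this takes poly steps.

Put $h=\min(r/2,1/\Lambda)$, and let $J$ be the interval of length $h$ centered at $z$. It lies in $[a,b]$ together with its neighbors, so inequality 5.3 applies. Since $Cr/h\le2^{\rm poly}$, another poly bisections give a point within $h/(4C)$ of $z$.

Continue with Newton's method. Fix a tiny $\alpha'\le\min(\alpha/2,h/(8C))$, which is possible because $r\ge\alpha$. As $|g_j'|\ge\nu_j/\alpha$, each Newton step can be computed within $\alpha'$ in poly operations. By inequality 5.3, a step changes $\omega=C|t-z|/h$ to at most

$$\frac{\omega^2}{2}+\frac{C\alpha'}{h}\le\max\Big(\omega^2,\frac{2C\alpha'}{h}\Big).$$

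Thus $\omega$ stays at most $1/4$ and the iterates stay in $J$. After $i$ steps their error is at most $\max(4^{-2^i},2\alpha')$, which is at most $\alpha$ for some $i\le{\rm poly}$. ∎

### 5.2 Following One Mode

Put $K=9L$ and $N=4q+1$. Introduce the growing tolerance

$$\eta(t)=\eta_0e^{Kt},$$

where $\eta_0$ is tiny and so small that $\eta(T)\le2^{-2^q}$. Also fix a tiny $\rho\le\eta_0/(8LN)$.

Let $\mathbf z(t)$ solve the linear system of a mode. For every unit $p$ and every finite endpoint $\vartheta$ of its assigned range, define the *violation*

$$v(t)=\pm\big((W\mathbf z(t)+\mathbf b)_p-\vartheta\big),$$

with the sign that makes $v$ positive when the excitation has left the range through $\vartheta$. There are at most $2m$ violations. If all of them are at most $\beta\ge0$, the right sides of equations 2.1 and 2.2 differ at $\mathbf z$ by at most $\beta$.

**Lemma 8** *Given a mode, a time $t_0\in[0,T]$, and a state $\mathbf z(t_0)$ of norm at most 2, one can compute in poly steps a time $t_1\in[t_0,T]$ and an approximation of $\mathbf z(t_1)$ within $\rho$, such that:*

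1. *all violations satisfy $v(t)\le2\eta(t)$ for $t_0\le t<t_1$;*
2. *either $t_1=T$, or a violation with $v(t_1)\ge\eta(t_1)/2$ is reported.*

**Proof:** Compute the characteristic polynomial $\chi$ of $DW-I$, and put $\psi(Z)=Z\chi(Z)$ and $k=m+1$. By lemma 1, all roots of $\psi$ lie in $[-L,L]$. After a translation, lemma 7 applies to the successive derivatives of $\psi$, with all $\mu_j=0$. It gives a set $P$ within a tiny distance $\delta$ of every root.

Descartes' rule of signs is exact for real-rooted polynomials. Applied at the points $x\pm2\delta$, $x\in P$, it gives the number of roots, with multiplicities, between consecutive ones. All $k$ roots are then known within $4\delta$. Add $i\delta$ to the $i$th approximation in increasing order. The resulting numbers $\lambda_1,\dots,\lambda_k$ are at least $\delta$ apart and within $(k+4)\delta$ of the roots.

Use the local time $\tau=t-t_0$. Let $\varphi$ be a coordinate of $\mathbf z$ or a violation. It satisfies $\psi(d/d\tau)\varphi=0$. Its derivatives of orders below $k$ at $\tau=0$ are bounded by $2^{\rm poly}$ and can be computed exactly from equation 2.2. Solving a Vandermonde system gives the function

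$$\tilde\varphi(\tau)=\sum_{i=1}^kc_ie^{\lambda_i\tau}$$

with the same initial derivatives. Here $|c_i|\le2^{\rm poly}\delta^{-k}$, so $\tilde\varphi$ is evaluable.

The companion matrices of $\psi$ and of $\prod_i(Z-\lambda_i)$ have norms at most $2^{\rm poly}$ and differ by at most $2^{\rm poly}\delta$. Gronwall's inequality gives $|\varphi-\tilde\varphi|\le\delta\exp(2^{\rm poly})$ on $[0,T]$, with a polynomial independent of $\delta$. Choose $\delta$ so that this error is at most $\rho/2$ and all $|\lambda_i|\le2L$.

For each violation consider $G(\tau)=\tilde v(\tau)-\eta(t_0+\tau)$. Put $\lambda_0=K$, and define

$$G_{k+1}=G,\qquad G_i=\Big(\frac{d}{d\tau}-\lambda_i\Big)G_{i+1},\qquad g_i=e^{-\lambda_{i-1}\tau}G_i.$$

Then $g_{i+1}'=e^{(\lambda_{i-1}-\lambda_i)\tau}g_i$, and

$$g_1=-\eta(t_0)\prod_{i=1}^k(K-\lambda_i)$$

is a constant of absolute value at least $\eta_0$. All these functions and their derivatives are evaluable sums of exponentials. Choose a tiny $\delta'$ such that $G$ varies by at most $\rho$ over any distance $\delta'$ in $[0,T-t_0]$. Lemma 7 gives a set of points within $\delta'$ of every zero of $G$ in that interval.

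Take the union of these sets over all violations, and evaluate every $G$ at its points within $\rho$. Let $\tau_1$ be the first point at which some computed value is at least $-2\rho$, and report that violation. If there is no such point, put $\tau_1=T-t_0$. Set $t_1=t_0+\tau_1$.

A reported violation has $G(\tau_1)\ge-3\rho$. Hence $v(t_1)\ge\eta(t_1)-4\rho\ge\eta(t_1)/2$, which is condition 2.

Condition 1 is empty if $\tau_1=0$. Otherwise every $G(0)$ is negative. If some $G$ has a first zero $\zeta$, then a listed point within $\delta'$ of $\zeta$ passes the test, so $\tau_1\le\zeta+\delta'$. In all cases $G\le\rho$ on $[0,\tau_1]$, and therefore $v\le\eta+2\rho\le2\eta$.

Finally, $\mathbf z(t_1)$ is approximated by evaluating the functions $\tilde\varphi$ of its coordinates within $\rho/2$. ∎

### 5.3 Counting the Phases

Start at time 0 from $\mathbf y(0)$, with all units assigned the linear range. A *phase* is one application of lemma 8. If it ends before $T$, move the reported unit to the neighboring range across the reported endpoint. Begin the next phase from the computed state. The same tiny numbers serve in every phase, so all phases obey the same polynomial cost bound. It remains to show that $T$ is reached within $N$ phases.

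During the first $N$ phases the simulated trajectory satisfies equation 2.1 with a defect of at most $2\eta(t)$, apart from at most $N$ jumps of size $\rho$. Gronwall's inequality gives

$$\|\mathbf z(t)-\mathbf y(t)\|\le N\rho e^{Lt}+\int_0^te^{L(t-t')}\,2\eta(t')\,dt'\le\frac{\eta(t)}{8L}+\frac{2\eta(t)}{K-L}=\frac{3\eta(t)}{8L}. \tag{5.5}$$

By induction on the phases, this also ensures the hypothesis $\|\mathbf z\|\le2$ of lemma 8.

The simulated excitations thus differ from the true ones by at most $\frac38\eta(t)$, whereas a reported violation is at least $\frac12\eta(t)$. Consequently, whenever the machine moves $p$ across $\vartheta$, the *true* excitation of $p$ is strictly on the new side of $\vartheta$.

For fixed $p$ and $\vartheta$ these moves alternate in direction. Between two consecutive ones the true excitation passes from one side of $\vartheta$ to the other, so $p$ switches strictly between them. If $p$ makes $S_p$ switches, there are at most $S_p+1$ moves across each of the two thresholds. The total number of moves is at most

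$$2\sum_p(S_p+1)\le4q<N.$$

One of the first $N$ phases therefore ends at $T$. By inequality 5.5 the final error is at most $2^{-2^q}$, which proves theorem 2. ∎

## 6 The Characterization

Let PREDICTION be the following promise problem. An instance consists of a Hopfield net with rational parameters and initial state, an output unit, an integer $T$ in binary, and an integer $S$ in unary. It is promised that the net makes at most $S$ switches on $[0,T]$ and that $y_{\rm out}(T)\notin(1/3,2/3)$. The question is whether $y_{\rm out}(T)\ge2/3$.

**Theorem 3** *PREDICTION and PosSLP are equivalent under polynomial-time many-one reductions. This remains true for nets that satisfy conditions 1 and 2 of theorem 1.*

**Proof:** Append a test gate to an instance of PosSLP and apply theorem 1, with $S=2m$. This gives one reduction.

For the other, run the machine of theorem 2 with $q=O(M+S+\log T)$ and compare its approximation of the output with $1/2$. Stop the machine at its polynomial time bound if the promise fails. By Fact A, PREDICTION is solved in $\mathrm{P}^{\mathrm{PosSLP}}$, and hence by polynomial-time constructible circuits. Substitute the bits of the instance into the circuit and apply lemma 2. The difference $A^+-A^-$ is the required instance of PosSLP. ∎

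For a Boolean function $f$, let $\mathrm{Circ}(f)$ be the least size of a circuit computing it. Let $\mathrm{Net}(f)$ be the least value of $M+S+\lceil\log_2T\rceil$ over all nets of bit size $M$ that compute $f$ in time $T$ with $S$ switches.

**Theorem 4** *The measures $\mathrm{Net}(f)$ and $\mathrm{Circ}(f)$ are each bounded by a fixed polynomial in the other. For a language over $\{0,1\}$, the following are equivalent:*

1. *It is recognized by a family of Hopfield nets of polynomial bit size, in time $2^{n^{O(1)}}$, with polynomially many switches.*
2. *It is recognized by such a family whose parameters come from the fixed finite set of theorem 1 and whose units each switch at most twice on $[0,\infty)$.*
3. *It belongs to $\mathrm{P}^{\mathrm{PosSLP}}/\mathrm{poly}$.*
4. *It is decided in polynomial time by a Blum–Shub–Smale machine with finitely many real constants.*

**Proof:** Theorem 1 bounds $\mathrm{Net}(f)$ in terms of $\mathrm{Circ}(f)$, and it shows that 3 implies 2. Clearly 2 implies 1.

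Given a net computing $f$, take the circuit for PREDICTION from the preceding proof. Fix all its inputs except the $n$ bits that give the initial states of the input units. This bounds $\mathrm{Circ}(f)$ in terms of $\mathrm{Net}(f)$, and it shows that 1 implies 3. Statements 3 and 4 are equivalent by Fact A. ∎

**Corollary 1** *For every $\ell$ there is a net of bit size $\ell^{O(1)}$, with at most two switches per unit, that takes any instance of PREDICTION of length $\ell$ as its input and answers it in time $2^{\ell^{O(1)}}$.*

**Proof:** Apply theorem 1 to the circuit for PREDICTION. ∎

**Corollary 2** *Suppose that every language in PSPACE is recognized by Hopfield nets of polynomial bit size, in time $2^{n^{O(1)}}$, with polynomially many switches. Then the counting hierarchy collapses to a finite level, and this level equals PSPACE.*

**Proof:** By theorem 4, the true quantified Boolean formulas then have circuits of polynomial size, in the sense of section 2. Apply the argument of Karp and Lipton (1980). Guess circuits for all lengths up to that of the given formula. Check universally that they are correct on quantifier-free sentences. Check also that their answer on every other sentence is consistent with their answers on the two sentences obtained by fixing its first variable. Circuits that pass these checks are correct.

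The circuits can be evaluated with a PosSLP oracle, so $\mathrm{PSPACE}\subseteq(\Sigma_2^p)^{\mathrm{PosSLP}}$. By Fact A this class lies in a fixed level of the counting hierarchy, and the hierarchy is contained in PSPACE. ∎

## 7 Conclusions and Open Problems

For saturated-linear Hopfield nets of polynomial bit size running in exponential time, excluding oscillations leaves exactly the power of polynomially many exact arithmetic operations. In particular, such nets recognize a language outside P/poly if and only if PosSLP is outside P/poly. Whether unclocked relaxation has any advantage over Boolean circuits is thus equivalent to a known open question about arithmetic.

These are statements about the exact differential equations. The net of theorem 1 resolves doubly exponentially small differences, and no tolerance to noise or to errors in the weights is claimed.

The upper bound depends polynomially on $\log T$, so the power of nets with few switches and unrestricted running time is not determined here. The proof also uses symmetry, through the real spectrum in lemma 1. An asymmetric net can oscillate without switching, and for general linear systems the nonnegativity of a single output is already NP-hard to decide (Bell et al., 2010). It would be interesting to identify the class that asymmetric nets with few switches recognize.

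Finally, for a smooth sigmoid, oscillation can still be measured by the turning points of the excitations, but the trajectories no longer have a closed form. Do such nets also reduce to unit-cost arithmetic, or does integrating a nonlinear equation provide a stronger operation?
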